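# How many outliers can leverage weights resist? An exact limit for GM-estimators and resistant model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive $S_p$ criterion of Shende and Kashid relies on Schweppe's weight $\sqrt{1-h_{ii}}$, which fails when there are several leverage points. We ask how much any replacement for this weight can achieve. Consider GM-estimators with a bounded monotone score, a given scale and weights that depend only on the design, in a regression with $k\ge2$ coefficients (intercept included) and $n\ge k+2$ observations. The largest number of arbitrary outliers that such an estimator can resist on every design in general position is shown to be exactly $\lfloor (n+k-1)/(2k)\rfloor$. The limit is attained by replacing $h_{ii}$ with a leverage of higher order, built from disjoint elemental sets. The same weights give a model selection criterion that is consistent in the presence of $m$ arbitrary vertical outliers and leverage points. This last result assumes Huber's score, a bounded nondegenerate clean design, symmetric errors with mass near zero, and a penalty of order $o(n)$ whose increments grow faster than $m$.

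**Mathematics Subject Classification (2020).** 62J05, 62F35

**Keywords.** GM-estimator, Schweppe weight, breakdown point, leverage, elemental set, adaptive $S_p$ statistic

## 1. Introduction

A selected regression model is of little use if a few faulty observations can decide which predictors it contains. Consider the model

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is an $n\times k$ matrix with rows $x_i'$, its first column consists of ones, and $k\ge 2$. Shende and Kashid [14] proposed to select the submodel that minimizes

$$AS_p=\frac{\|\hat y_k-\hat y_p\|^2}{\sigma^2}+C(n,p). \tag{1.2}$$

Here $\hat y_k$ and $\hat y_p$ are the fitted values of the full model and of a submodel with $p$ coefficients, and $C(n,p)$ is a penalty. The fits come from a generalized M (GM) estimator, that is, a solution $b$ of

$$\sum_{i=1}^n\omega_i\,\psi\!\left(\frac{\nu_i(y_i-x_i'b)}{\sigma}\right)x_i=0. \tag{1.3}$$

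Throughout this article, $\psi$ is continuous, odd, nondecreasing and bounded, with $c=\psi(\infty)>0$. The weights $\omega_i\ge0$ and $\nu_i>0$ may be any functions of the whole matrix $X$. The scale $\sigma>0$ is given, unless stated otherwise.

Schweppe's scheme [8] takes $\nu_i=1/\omega_i$ and $\omega_i=\sqrt{1-h_{ii}}$, where $h_{ii}$ is a diagonal entry of $H=X(X'X)^{-1}X'$. The simulations in [14, Section 4.5] show that this weight performs badly with several leverage points, and four substitutes are compared there. This suggests a question. *What is the right analogue of $\sqrt{1-h_{ii}}$ for $m$ outliers, and for which $n$, $k$ and $m$ does one exist?*

A design is in *general position* if any $k$ of its rows are linearly independent. An estimator *resists $m$ outliers* at a sample if the solutions of (1.3) stay in a bounded set when any $m$ observations $(x_i,y_i)$ are replaced by arbitrary ones. The leading entry 1 is kept, and the weights are recomputed. If $m$ is the largest such number, the finite sample breakdown point is $(m+1)/n$.

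For designs in general position, the best regression equivariant estimators resist $\lfloor (n-k)/2\rfloor$ outliers [13]. Maronna, Bustos and Yohai [11] showed that the breakdown point of GM-estimators deteriorates as $k$ grows. At a fixed design, the breakdown of $L_1$ and M-estimators is described by He et al. [9], Ellis and Morgenthaler [4] and Mizera and Müller [12]. Giloni, Sengupta and Simonoff [7] formulate the search for the best $L_1$ weights as a nonlinear mixed integer program.

The best general guarantee known to us comes from the radial isotropy weights of Tyler [15] and Forster [6], which Diakonikolas, Park and Tzamos [3] applied to $L_1$ regression. An inequality used in [3] shows that these weights resist $m$ vertical outliers when $n>2mk$. In a related direction, Cohen et al. [2] showed that reweighting a few rows can make all leverages small.

We prove that, for $n\ge k+2$, some GM-estimator resists $m$ outliers on every design in general position if and only if

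$$n\ge(2m-1)k+1. \tag{1.4}$$

Vertical outliers alone make (1.4) necessary, and our weights make it sufficient even against leverage points. For $m=1$ they are Schweppe's weights. Radial isotropy does not attain (1.4) when $m\ge2$ and $k\ge3$.

Section 2 shows what hat matrix weights can do and proves that (1.4) is necessary. Section 3 introduces the leverage of order $q$ and proves sufficiency. Section 4 studies the resulting model selection criterion, and Section 5 contains a discussion.

## 2. The problem

The negative results rest on a weighted form of a known breakdown condition [4, 9, 12].

**Lemma 2.1.** *Suppose that a set $T$ of rows and a vector $v=Xu$ satisfy*

$$\sum_{i\in T}\omega_i|v_i|>\sum_{j\notin T}\omega_j|v_j|. \tag{2.1}$$

*Then changing only the responses in $T$ can drive every solution of (1.3) to infinity.*

**Proof.** Put $y_i=tv_i$ for $i\in T$. Suppose that some solutions stay bounded along a sequence $t\to\infty$. The inner product of $u$ with the left side of (1.3) then has lower limit at least $c\left(\sum_{i\in T}\omega_i|v_i|-\sum_{j\notin T}\omega_j|v_j|\right)>0$, a contradiction. □

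Theorem 3.4 will show that Schweppe's weight resists one outlier whenever $n\ge k+2$ and the design is in general position. This property characterizes the weight.

**Proposition 2.2.** *(a) Let $\varphi:(0,1)\to[0,\infty)$ be continuous. If the weights $\omega_i=\varphi(h_{ii})$ resist one vertical outlier on all designs in general position with $k=3$ and $n\ge6$, then $\varphi(h)$ is a constant multiple of $\sqrt{1-h}$.*

*(b) The weights $\sqrt{1-h_{ii}}$ do not resist two outliers on any design in general position with $n\ge k+2$.*

**Proof.** (a) By Lemma 2.1, every $v$ in the column space satisfies

$$\varphi(h_{ii})|v_i|\le\sum_{j\ne i}\varphi(h_{jj})|v_j|. \tag{2.2}$$

By continuity, (2.2) extends to all designs of rank three whose leverages are less than one.

Let $0<\theta<\pi/2$, $v=(\cos\theta,\sin\theta,0,\dots,0)'$ and $z=(\sin\theta,-\cos\theta,0,\dots,0)'$. Take the design with columns $\mathbf 1$, $v$ and $az+e_3-e_4$, where the $e_i$ are coordinate vectors. Its column space contains no $e_i$, so all leverages are less than one. Applying (2.2) with $i=1,2$ gives $\varphi(h_{11})\cos\theta=\varphi(h_{22})\sin\theta$. With $g=\|(I-H)z\|^2$, we also have

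$$1-h_{11}=g\sin^2\theta,\qquad 1-h_{22}=g\cos^2\theta .$$

Hence $\varphi(h)/\sqrt{1-h}$ takes the same value at $h_{11}$ and $h_{22}$.

Now $g$ is continuous in $a$, is at most $2/a^2$, and is at least $1-2/(n-2)$ at $a=0$. As $n$ and $a$ vary, it takes every value in $(0,1)$. Thus $(h_{11},h_{22})$ can be any pair in $(0,1)^2$ with sum greater than one. Any two points of $(0,1)$ can be paired with a common point near one, so the ratio is constant.

(b) Replace two rows by $(1,R,0,\dots,0)$. Two equal rows have leverage at most $1/2$, and hence weight at least $1/\sqrt2$. For large $R$, (2.1) holds with $v$ equal to the second column of the new design. □

The failure in (b) passes to $AS_p$. Let $k=2$ and $n\ge5$, and replace two observations by $x=(1,R)'$, $y=R$. The fit of the intercept model is a location M-estimate and stays bounded as $R\to\infty$. If $\|\hat y_k-\hat y_p\|$ stayed bounded along a sequence, the two outliers would contribute a term of order $R$ to the slope equation, against $O(1)$ from all other rows. Thus, for any penalty, $AS_p$ includes the predictor once $R$ is large, even if it is irrelevant.

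The next result limits all weights that depend on the design, including those based on robust distances.

**Theorem 2.3.** *If $k\le n\le(2m-1)k$, there is a design in general position on which no GM-estimator resists $m$ vertical outliers.*

**Proof.** Take a basis $z_1,\dots,z_k$ of $\mathbb R^k$ whose vectors have first entry 1, and let $u_1,\dots,u_k$ be the dual basis. Divide the rows into groups $I_1,\dots,I_k$, each of size at most $2m-1$. Choose the design in general position, with the rows of each $I_l$ so close to $z_l$ that

$$|x_i'u_l-\mathbf 1\{i\in I_l\}|<1/n\quad\text{for all } i,l.$$

Given any weights, let $w=\max_i\omega_i$. If $w=0$, every $b$ solves (1.3). Otherwise, let $I_l$ contain a row of weight $w$, and let $T$ consist of its $\min(m,|I_l|)$ heaviest rows. At most $|T|-1$ rows of $I_l$ lie outside $T$, and none is heavier than a row of $T$. Therefore

$$\sum_{i\in T}\omega_i-\sum_{j\in I_l\setminus T}\omega_j\ge w.$$

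For $v=Xu_l$, the left side of (2.1) minus the right side differs from this quantity by less than $w$. Lemma 2.1 applies. □

## 3. Leverage of order $q$

An *elemental set* is a set $B$ of $k$ rows, and $X_B$ is the corresponding submatrix. A *$q$-system* is an ordered list $\mathcal B=(B_1,\dots,B_q)$ of disjoint elemental sets. Its union is denoted by $U$. Put

$$V_q(X)=\sum_{\mathcal B}\prod_{l=1}^q(\det X_{B_l})^2 .$$

When $V_q(X)>0$, draw a $q$-system with probability $P(\mathcal B)=\prod_l(\det X_{B_l})^2/V_q(X)$. We define the *leverage of order $q$* and the corresponding weight by

$$h_i^{(q)}=P(i\in U),\qquad \omega_i=\sqrt{1-h_i^{(q)}}=\sqrt{\frac{V_q(X_{(i)})}{V_q(X)}}, \tag{3.1}$$

where $X_{(i)}$ is $X$ without row $i$.

The *GM-estimator of order $q$* solves (1.3) with these weights and $\nu_i=1/\omega_i$. For a submodel $\alpha$ we keep the weights of the full design, set the coefficients outside $\alpha$ to zero, and solve the equations indexed by $\alpha$.

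**Proposition 3.1.** *We have $h_i^{(1)}=h_{ii}$ and $\sum_i h_i^{(q)}=qk$. For fixed $k$, the leverages of any order can be computed with a number of arithmetic operations polynomial in $n$.*

**Proof.** The Cauchy–Binet formula gives $V_1(X)=\det X'X$, and $\det X_{(i)}'X_{(i)}=(1-h_{ii})\det X'X$. The second identity holds because $|U|=qk$.

By Cauchy–Binet again, $V_q(X)$ is the sum of the coefficients of the squarefree monomials in $\det(\sum_i t_ix_ix_i')^q$. Hence

$$V_q(X)=\prod_{i=1}^n(1+\partial_i)\,(\det A)^q\,\Big|_{A=0},$$

where $A$ is a symmetric $k\times k$ matrix of variables and $\partial_i$ is the derivative in the direction $x_ix_i'$. Every polynomial in this calculation has degree at most $qk\le n$ in $k(k+1)/2$ variables, and so has polynomially many coefficients. □

Similar differential formulas for sums over partitions occur in work on the Kadison–Singer problem [10].

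The main property of the weights is the following exchange inequality. Let $T$ be a set of $m$ rows, let $q=2m-1$, and let $i\in T$ have $\omega_i>0$. If $i\notin U$, then at most $m-1$ sets of the system meet $T$, so at least $m$ avoid it. Let $G$ be the union of the first $m$ sets that avoid $T$, and put

$$\pi_{ij}=P(j\in G\mid i\notin U)\quad(j\notin T),\qquad\text{so that}\quad\sum_{j\notin T}\pi_{ij}=mk. \tag{3.2}$$

**Lemma 3.2.** *With this notation, every $v=Xu$ satisfies*

$$m\,\omega_i|v_i|\le\sum_{j\notin T}\sqrt{\pi_{ij}}\;\omega_j|v_j|. \tag{3.3}$$

*Consequently,*

$$\omega_i^2v_i^2\le\frac km\sum_{j\notin T}\omega_j^2v_j^2. \tag{3.4}$$

**Proof.** Let $B$ be an elemental set that does not contain $i$. The vectors indexed by $B\cup\{i\}$ satisfy Cramer's linear relation, whose coefficients are their signed $k\times k$ minors. Taking the inner product with $u$ gives

$$|\det X_B|\,|v_i|\le\sum_{j\in B}|\det X_{B\cup\{i\}\setminus\{j\}}|\,|v_j|.$$

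Now let $\mathcal B$ be a system that avoids $i$, and write $\mathcal B^{j}$ for the system in which row $j$ has been exchanged for row $i$. Apply the last inequality to each of the $m$ sets forming $G$, multiply by the absolute determinants of the other $q-1$ sets, and add. This gives

$$m\sqrt{P(\mathcal B)}\,|v_i|\le\sum_{j\in G}\sqrt{P(\mathcal B^{j})}\,|v_j|.$$

Multiplying by $\sqrt{P(\mathcal B)}$ and summing over the systems that avoid $i$, we obtain

$$m\,\omega_i^2|v_i|\le\sum_{j\notin T}|v_j|\sum_{\mathcal B:\,i\notin U,\ j\in G}\sqrt{P(\mathcal B)P(\mathcal B^{j})}.$$

In the inner sum, the probabilities $P(\mathcal B)$ add up to $\omega_i^2\pi_{ij}$. The systems $\mathcal B^{j}$ are distinct and avoid $j$, so their probabilities add up to at most $\omega_j^2$. By the Cauchy–Schwarz inequality, the inner sum is at most $\omega_i\omega_j\sqrt{\pi_{ij}}$. This proves (3.3). Another application of Cauchy–Schwarz, together with (3.2), gives (3.4). □

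Summing (3.3) over $i\in T$ shows that (2.1) cannot hold. To resist leverage points, we also need a strict margin that does not depend on where they are placed.

**Lemma 3.3.** *Let $X^\circ$ be in general position, let $q=2m-1$, and suppose that $n\ge\max(qk+1,\,k+2)$. There is $\delta>0$, depending only on $X^\circ$ and $m$, with the following property. If $X$ is obtained by replacing a set $T$ of $m$ rows, then the weights (3.1) are defined and positive, and*

$$\sum_{j\notin T}\omega_j|x_j'u|-\sum_{i\in T}\omega_i|x_i'u|\ge\delta\|u\|\qquad(u\in\mathbb R^k). \tag{3.5}$$

**Proof.** There are finitely many sets $T$, so we may fix one. Call the other rows clean. We show that all weights are positive and that, for some $\delta_0,\delta_1>0$ independent of the replacement,

- (i) $\omega_j\ge\delta_0$ for every clean row $j$;
- (ii) for each $i\in T$, at least $k$ clean rows have $\pi_{ij}\le1-\delta_1$.

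*The case $m=1$.* Here $T=\{i\}$, and $\pi_{ij}$ is the ordinary leverage of row $j$ in the clean design $X_{(i)}$. That design has at least $k+1$ rows in general position, so $\omega_i>0$ and every $\pi_{ij}<1$. Adding a row cannot increase a leverage, so $\omega_j^2\ge1-\pi_{ij}$. This proves (i) and (ii).

*Proof of (i) for $m\ge2$.* Suppose that the rows in $T$ are any nonzero vectors. Then every set $W$ of $qk$ rows can be divided into $q$ nonsingular elemental sets. Indeed, complete each row of $T\cap W$ in turn to a basis with $k-1$ unused clean rows of $W$. Since $q>m$, at least $k$ such rows are available at every step, and they span $\mathbb R^k$. Divide the remaining clean rows arbitrarily.

It follows that $V_q(X_W)/\prod_{l\in W}\|x_l\|^2$ is a positive continuous function of the unit vectors $x_i/\|x_i\|$, $i\in T$. By compactness, it lies between two positive constants. Also $P(U=W)=V_q(X_W)/V_q(X)$, so every $W$ has positive probability. As $n>qk$, all weights are positive.

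Let $W^*$ be the most probable value of $U$. Its probability is at least $2^{-n}$, which proves (i) for clean rows outside $W^*$. If a clean row $j$ belongs to $W^*$, exchange it for a row $l\notin W^*$. The norm $\|x_j\|$ is fixed, and $\|x_l\|\ge1$ because of the intercept. The probability of the new set is therefore at least a constant multiple of $P(U=W^*)$. This set avoids $j$, so (i) follows.

*Proof of (ii) for $m\ge2$.* By (3.2),

$$\sum_{j\notin T}(1-\pi_{ij})=n-m-mk\ge(m-1)(k-1).$$

Each term lies in $[0,1]$. If the sum is at least $k$, its $k$th largest term is at least $1/n$, as required.

The sum can be less than $k$ only if $m=2$ and $n=3k+1$. In that case write $T=\{i,l\}$. Given $i\notin U$, the system uses all other rows, and $1-\pi_{ij}$ is the conditional probability that $j$ and $l$ lie in the same set. This is a continuous function of $x_l/\|x_l\|$ alone. It is positive unless $x_j$ is parallel to $x_l$, because we can complete $\{j,l\}$ to a basis with clean rows and divide the other $2k$ clean rows arbitrarily. At most one of the $3k-1$ clean rows is parallel to $x_l$. The $k$th largest term is thus a positive continuous function on the unit sphere, and (ii) follows.

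*Conclusion.* Any $k$ clean rows are linearly independent, and $1-\sqrt\pi\ge(1-\pi)/2$ for $0\le\pi\le1$. Hence (i), (ii) and (3.3) give a constant $\delta>0$ such that

$$m\,\omega_i|x_i'u|\le\sum_{j\notin T}\omega_j|x_j'u|-\delta\|u\|\qquad(i\in T).$$

Averaging over $i\in T$ proves (3.5). □

**Theorem 3.4 (Resistance property).** *Under the assumptions of Lemma 3.3, the GM-estimator of order $2m-1$ resists $m$ outliers. More precisely, there is a constant $K$, depending only on $X^\circ$, $m$ and $\psi$, such that after any replacement of a set $T$ of $m$ observations, every solution $b$ satisfies*

$$\|b-\beta\|\le K\Big(\sigma+\max_{j\notin T}|y_j-x_j'\beta|\Big) \tag{3.6}$$

*for every $\beta\in\mathbb R^k$. The same bound holds for the estimator of any submodel that contains $\beta$.*

**Proof.** Put $u=b-\beta$, $v=Xu$, $r_i=y_i-x_i'\beta$ and $E=\max_{j\notin T}|r_j|$. Choose $\eta\in(0,1)$ with $\eta\sum_j\|x_j^\circ\|\le\delta/2$, and choose $L$ with $\psi(L)\ge(1-\eta)c$. In the full model, and in any submodel containing $\beta$, the estimating equations give

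$$\sum_{i=1}^n g_i=0,\qquad g_i=\omega_i\,\psi\!\left(\frac{v_i-r_i}{\sigma\omega_i}\right)v_i.$$

Every row has $g_i\ge-c\,\omega_i|v_i|$. Since $\omega_j\le1$, a clean row with $|v_j|\ge E+L\sigma$ has $g_j\ge(1-\eta)c\,\omega_j|v_j|$. Any other clean row has $g_j\ge c\,\omega_j|v_j|-2c(E+L\sigma)$. Summing and using (3.5), we get

$$0\ge\delta\|u\|-\eta\sum_{j\notin T}|v_j|-2n(E+L\sigma)\ge\frac\delta2\|u\|-2n(E+L\sigma).\qquad\square$$

**Corollary 3.5.** *Let $k\ge2$ and $n\ge k+2$. The largest number of outliers that a GM-estimator can resist on all designs in general position is*

$$m^*=\left\lfloor\frac{n+k-1}{2k}\right\rfloor .$$

*It is attained by the estimator of order $2m^*-1$. The number is the same if only vertical outliers are allowed.*

**Proof.** We have $m^*\ge1$ and $(2m^*-1)k+1\le n\le(2m^*+1)k$. Apply Theorem 3.4 with $m^*$ and Theorem 2.3 with $m^*+1$. □

The proofs of Lemma 2.1 and Theorem 3.4 are unchanged if $\sigma$ is a positive scale estimate that stays bounded under the contamination considered.

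We now compare this result with radial isotropy. For a design in general position with $n>k$, there is a nonsingular matrix $A$ such that the unit vectors $z_i=Ax_i/\|Ax_i\|$ satisfy

$$\sum_i z_iz_i'=\frac nk I. \tag{3.7}$$

The resulting weights $\omega_i=1/\|Ax_i\|$ are unique up to a common factor [6, 15]. For a unit vector $u$, we have $|z_i'u|\le1$ and $\sum_i|z_i'u|\ge n/k$, which gives the sufficient condition $n>2mk$ quoted in Section 1. A better analysis of these weights cannot give (1.4).

**Proposition 3.6.** *Let $m\ge2$ and $(2m-1)k<n<(2m-\frac12)k$. There is a design in general position on which the radial isotropy weights do not resist $m$ vertical outliers.*

**Proof.** Put $q=2m-1$ and $f=n/k-q\in(0,1/2)$. In $\mathbb R^k$, take $q$ copies of $e_1$ and the two vectors $\sqrt{f/2}\,e_1\pm\sqrt{1-f/2}\,e_2$. To satisfy (3.7), the remaining vectors must contribute

$$\operatorname{diag}(0,\ n/k-2+f,\ n/k,\dots,n/k).$$

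This matrix is positive semidefinite, with rank $k-1$ and trace $n-q-2\ge k-1$. A positive semidefinite matrix whose trace is an integer $N$ not less than its rank is a sum of $N$ rank one projections [5]. So the remaining unit vectors exist, and they are orthogonal to $e_1$.

Let $T$ index $m$ copies of $e_1$. Then

$$\sum_{i\in T}|z_i'e_1|=m>m-1+\sqrt{2f}=\sum_{j\notin T}|z_j'e_1|.$$

Among families of unit vectors satisfying (3.7), those in general position are dense [1]. We may therefore assume general position and keep the strict inequality. Choose coordinates in which every $z_i$ has a nonzero first entry, and divide $z_i$ by that entry to obtain $x_i$. The radial isotropy weights undo this division up to sign, so Lemma 2.1 applies. □

For example, the Bayer precipitation data analysed in [14] have $n=51$ and $k=10$. At these dimensions, the weights of order five resist three outliers on every design in general position. Radial isotropy cannot guarantee three, and no weights can guarantee four.

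## 4. Performance of the weighted $AS_p$ criterion

A bounded estimator does not make (1.2) bounded, because a fitted value at a leverage point can still be arbitrarily large. We therefore use the weights in the discrepancy as well. Let $\hat\beta$ and $\hat\beta_\alpha$ be estimators of order $2m-1$ for the full model and for a submodel $\alpha$ with $p$ coefficients, including the intercept. Define

$$WAS_p=\frac{D_\alpha}{\sigma^2}+C(n,p),\qquad D_\alpha=\sum_{i=1}^n\big(1-h_i^{(2m-1)}\big)\big(x_i'\hat\beta-x_i'\hat\beta_\alpha\big)^2. \tag{4.1}$$

The submodel with the smallest value is selected. As in [14], a model is *correct* if it contains all relevant predictors and *wrong* otherwise. The smallest correct model is *optimal*.

Suppose that $m$ rows of a clean design $X^\circ$ are replaced. Then (3.4) gives

$$D_\alpha\le(k+1)\,\|X^\circ(\hat\beta-\hat\beta_\alpha)\|^2, \tag{4.2}$$

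wherever the new rows lie. Fewer than $m$ outliers are covered by including unchanged rows in $T$.

### 4.1. Fixed sample size

With a sufficiently strong signal, the criterion works down to the sample size in Theorem 3.4.

**Proposition 4.1.** *Under the assumptions of Lemma 3.3, there is a constant $K_1$, depending only on $X^\circ$, $m$ and $\psi$, with the following property. Put $\Delta=C(n,k)-C(n,1)$ and let $a\ge1$. Suppose that*

- *the clean errors satisfy $|\varepsilon_j|\le a\sigma$;*
- *$C(n,p+1)-C(n,p)>K_1a^2$ for $1\le p<k$;*
- *every nonzero slope satisfies $\beta_l^2>K_1\Delta\sigma^2$.*

*Then $WAS_p$ selects the optimal model after every replacement of $m$ observations.*

**Proof.** For a correct model, (3.6) gives $\|\hat\beta-\hat\beta_\alpha\|\le4Ka\sigma$. By (4.2), $D_\alpha/\sigma^2\le K_1a^2$ if $K_1$ is large enough. The optimal model therefore beats every other correct model, and its criterion value is less than $\Delta+C(n,k)$.

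A wrong model omits a slope with $|\beta_l|>K_1a\sigma$. If $K_1\ge4K$, then $\|\hat\beta-\hat\beta_\alpha\|\ge|\beta_l|/2$. By (3.5) and Cauchy–Schwarz, $D_\alpha\ge\delta^2\beta_l^2/(4n)$. If also $K_1\ge8n/\delta^2$, the criterion value exceeds $2\Delta+C(n,1)=\Delta+C(n,k)$. □

### 4.2. Large sample size

Let $k$ and $\beta$ be fixed, and let $m=m_n\ge1$.

**Condition 4.2.** The clean rows are nonrandom, with $\|x_i^\circ\|\le K_0$, and the smallest eigenvalue of $X^{\circ\prime}X^\circ/n$ is bounded away from zero. The errors are independent with a fixed symmetric distribution, and $\Pr(|\varepsilon_1|\le t)>0$ for every $t>0$. The score is Huber's function $\psi(r)=\max(-c,\min(r,c))$. The scale $\sigma$ may be estimated, but lies in a fixed compact subinterval of $(0,\infty)$ with probability tending to one.

**Condition 4.3.** $C(n,p)=o(n)$ for each $p$, and $\{C(n,p+1)-C(n,p)\}/m_n\to\infty$ for $1\le p<k$.

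Condition 4.3 implies $m_n=o(n)$, and every such sequence is covered by the penalty $p\sqrt{nm_n}$. The penalties $p\log n$ and $p\sqrt n$ of [14] allow $m_n=o(\log n)$ and $m_n=o(\sqrt n)$, respectively.

**Theorem 4.4 (Consistency property).** *Suppose that at most $m_n$ observations are replaced by arbitrary ones, possibly depending on the whole clean sample. Under Conditions 4.2 and 4.3, $WAS_p$ selects the optimal model with probability tending to one.*

**Proof.** For large $n$, the clean rows still span $\mathbb R^k$ after any $O(m)$ of them are deleted. We can therefore choose $q=2m-1$ disjoint nonsingular elemental sets that avoid any given row. So the weights are defined and positive.

We first bound the estimation error in a correct model $\alpha$. Put $u=\hat\beta_\alpha-\beta$, $v=Xu$ and $v^\circ=X^\circ u$. Write $[r]_t=\max(-t,\min(r,t))$ and $t=c\sigma$. We may assume $t_1\le t\le t_2$ for positive constants $t_1,t_2$. The estimating equations give

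$$\sum_i[y_i-x_i'\hat\beta_\alpha]_{t\omega_i}\,v_i=0.$$

Since $|[r]_t-[r]_{t\omega}|\le t(1-\omega)$, it follows that

$$\begin{aligned}\sum_{i=1}^n[v_i^\circ-\varepsilon_i]_t\,v_i^\circ&\le t\sum_{j\notin T}(1-\omega_j)|v_j^\circ|+t\sum_{i\in T}|v_i^\circ|+t\sum_{i\in T}\omega_i|v_i|\\&\le t\big(\sqrt{qk}+\sqrt m+\sqrt{mk}\big)\|v^\circ\|.\end{aligned} \tag{4.3}$$

The last step uses $\sum_j(1-\omega_j)^2\le\sum_jh_j^{(q)}=qk$ and (3.4). These inequalities are deterministic, so the way the outliers were chosen does not matter.

Next,

$$\sup_{0<t\le t_2}\Big\|\sum_i[\varepsilon_i]_t\,x_i^\circ\Big\|\le\int_0^{t_2}\Big\|\sum_i\operatorname{sign}(\varepsilon_i)\mathbf 1\{|\varepsilon_i|>s\}\,x_i^\circ\Big\|\,ds. \tag{4.4}$$

By symmetry and independence, the right side has expectation at most $t_2K_0\sqrt n$.

Each term $([v_i^\circ-\varepsilon_i]_t+[\varepsilon_i]_t)v_i^\circ$ is nonnegative. When $|\varepsilon_i|\le t_1/2$ and $u\ne0$, it is at least

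$$|v_i^\circ|\min(|v_i^\circ|,\,t_1/2)\ge(v_i^\circ)^2\min\!\Big(1,\frac{t_1}{2K_0\|u\|}\Big).$$

By Chebyshev's inequality, the smallest eigenvalue of $n^{-1}\sum_i\mathbf 1\{|\varepsilon_i|\le t_1/2\}x_i^\circ x_i^{\circ\prime}$ exceeds a positive constant with probability tending to one. Combining these facts with (4.3) and (4.4), we obtain

$$n\|u\|\min(\|u\|,1)\le O_p(\sqrt{mn})\,\|u\|.$$

As $m=o(n)$, this gives $\|\hat\beta_\alpha-\beta\|=O_p(\sqrt{m/n})$ for every correct model, including the full one.

By (4.2), correct models have $D_\alpha=O_p(m)$. Under Condition 4.3, the optimal model beats all other correct models with probability tending to one.

For a wrong model, $\|\hat\beta-\hat\beta_\alpha\|$ exceeds a positive constant with probability tending to one. Moreover,

$$\sum_{j\notin T}\omega_j^2x_jx_j'\succeq X^{\circ\prime}X^\circ-(m+qk)K_0^2I.$$

Hence $D_\alpha$ is at least a constant multiple of $n$ with probability tending to one. The criterion value of the optimal model is $o_p(n)$, which completes the proof. □

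## 5. Discussion

Schweppe's weight is the first member of the family $\sqrt{1-h_i^{(q)}}$. For $n\ge k+2$, the member of order $2m-1$ resists $m$ vertical outliers and leverage points on all designs in general position, at every sample size where any GM-estimator of the form (1.3) can do so. It removes a total squared weight of only $(2m-1)k$, whatever the value of $n$. Using the same weights in the discrepancy gives a version of $AS_p$ that stays consistent under arbitrary replacements, subject to Conditions 4.2 and 4.3.

Corollary 3.5 concerns the worst design, and a particular design may allow more outliers. It does not restrict redescending scores or weights that depend on the responses. The constants in Theorem 3.4 and Proposition 4.1 depend on the clean design and may be large, and we have not studied the criterion by simulation. The calculation in Proposition 3.1 is polynomial only for fixed $k$. We do not know whether weights attaining (1.4) can be computed in time polynomial in both $n$ and $k$.

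## References

[1] J. Cahill, D.G. Mixon and N. Strawn, *Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames*, SIAM J. Appl. Algebra Geom. **1**, 38-72, 2017.

[2] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, arXiv:1408.5099, 2014.

[3] I. Diakonikolas, J. Park and C. Tzamos, *ReLU regression with Massart noise*, arXiv:2109.04623, 2021.

[4] S.P. Ellis and S. Morgenthaler, *Leverage and breakdown in $L_1$ regression*, J. Amer. Statist. Assoc. **87**, 143-148, 1992.

[5] P.A. Fillmore, *On sums of projections*, J. Funct. Anal. **4**, 146-152, 1969.

[6] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65**, 612-625, 2002.

[7] A. Giloni, B. Sengupta and J.S. Simonoff, *A mathematical programming approach for improving the robustness of least sum of absolute deviations regression*, Naval Res. Logist. **53**, 261-271, 2006.

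[8] E. Handschin, F.C. Schweppe, J. Kohlas and A. Fiechter, *Bad data analysis for power system state estimation*, IEEE Trans. Power App. Syst. **94**, 329-337, 1975.

[9] X. He, J. Jurečková, R. Koenker and S. Portnoy, *Tail behavior of regression estimators and their breakdown points*, Econometrica **58**, 1195-1214, 1990.

[10] J. Leake and M. Ravichandran, *Mixed determinants and the Kadison–Singer problem*, arXiv:1609.04195, 2016.

[11] R.A. Maronna, O. Bustos and V.J. Yohai, *Bias- and efficiency-robustness of general M-estimators for regression with random carriers*, in: Smoothing Techniques for Curve Estimation, Lecture Notes in Math. **757**, 91-116, Springer, 1979.

[12] I. Mizera and C.H. Müller, *Breakdown points and variation exponents of robust M-estimators in linear models*, Ann. Statist. **27** (4), 1164-1177, 1999.

[13] P.J. Rousseeuw and A.M. Leroy, *Robust Regression and Outlier Detection*, Wiley, 1987.

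[14] K.S. Shende and D.N. Kashid, *High leverage points and vertical outliers resistant model selection in regression*, Hacet. J. Math. Stat. **50** (6), 1773-1792, 2021.

[15] D.E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. **15**, 234-251, 1987.
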